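# Forecast Aggregation over Many Outcomes without Observing Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that receives calibrated forecasts from $n$ conditionally independent experts about an event with $k$ possible outcomes. It must learn to aggregate them with excess squared loss at most $\varepsilon$, and no outcome is ever revealed. Lin and Chen (2023), who do reveal the outcomes, left open whether the sample complexity scales as $1/\varepsilon$ or $1/\varepsilon^2$. We first prove that $\widetilde O(k^3/\varepsilon)$ unlabeled rounds suffice for every prior, every signal distribution and every $n$. We then show that the optimal complexity at high accuracy is $\widetilde\Theta(k\min\{k,\sqrt n\}/\varepsilon)$, against $\widetilde\Theta(k/\varepsilon)$ when outcomes are revealed. The sharper upper bound needs an additional $\widetilde O(k^3/p_{\min})$ rounds, where $p_{\min}$ is the smallest prior probability.

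## 1 INTRODUCTION

Suppose a diagnostic service runs many predictive models on each patient. Each model reads a different test and returns a probability vector over $k$ diseases, and the service wants to merge these vectors into one. Every model has already included the prevalence of each disease in its answer. Multiplying $n$ answers therefore counts the prevalence $n$ times, and correcting for this amplifies any error in its estimate by a factor $n-1$. Confirmed diagnoses would allow the service to tune the correction, but they may never be reported. All it has is an archive of forecasts.

This is the Bayesian forecast aggregation problem with conditionally independent experts. With observed binary outcomes, Lin and Chen (2023) proved that $\widetilde O(1/\varepsilon^2)$ samples suffice for any $n$ and that $\Omega(1/\varepsilon)$ are necessary. They extended their analysis to $k$ outcomes and left the gap open. We address their question in a stronger form, in which $k$ is arbitrary and the outcomes are withheld. Sect. 3 discusses related models.

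Our starting point is an idea of Garcelon et al. (2022). Their ESAG algorithm ranks arms without using rewards, because the average of the evaluations already reveals the parameter needed by the oracle. Likewise, the average of the forecasts reveals the prior. For $k\ge3$, plugging in this average gives an error that grows with $n$. We use it instead as a target, and ask the learned aggregator to reproduce it on average.

We study two settings: **1)** arbitrary priors, where we obtain excess loss $\widetilde O(k^3/T)$ from $T$ rounds, uniformly in $n$; **2)** priors without very rare outcomes, where a second pass gives $\widetilde O(k\min\{k,\sqrt n\}/T)$. We prove a matching lower bound in the second setting. Up to logarithms, one labeled round is then worth $\min\{k,\sqrt n\}$ unlabeled rounds.

## 2 PRELIMINARIES

Let $k,n\ge2$. In each round, an outcome $\omega\in[k]$ is drawn from an unknown prior $p$ with $p_{\min}=\min_y p_y>0$. Expert $i$ observes a private signal and reports a probability vector $r_i$. The learner sees only the *profile* $r=(r_1,\dots,r_n)$. Rounds are i.i.d.

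**Assumption 1 (Calibration).** The report $r_{i,y}$ is the conditional probability of $\omega=y$ given the signal of expert $i$.

**Assumption 2 (Conditional independence).** The signals are independent given $\omega$.

The signal spaces and distributions are arbitrary, unknown, and may differ across experts. An aggregator $f$ maps profiles to probability vectors. The expected Brier loss $\mathbb E\|f(r)-e_\omega\|_2^2$ is minimized by the *oracle* $f^\star(r)=\mathbb P(\omega=\cdot\mid r)$, and the excess loss is
$$\mathcal R(f)=\mathbb E\|f(r)-f^\star(r)\|_2^2 .$$

We write $\mathbb E_y$ for expectation given $\omega=y$, and $\widehat{\mathbb E}$ for the average over a batch of $T$ profiles. For a vector $q$ and a set $B$, let $q(B)=\sum_{y\in B}q_y$. Given $\delta\in(0,1)$, we set
$$L=C_0\ln(kT/\delta),\qquad \tau=\sqrt{L/T},\qquad \kappa=k\min\{k,\sqrt n\},$$
where $C_0$ is a sufficiently large absolute constant. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. A tilde also hides logarithmic factors, none of which involves $n$.

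## 3 RELATED WORK

The closest model is that of Lin and Chen (2023), who minimize the empirical loss on labeled profiles. They improved on the $\widetilde O(n^2/\varepsilon^2)$ bound implied by the online algorithm of Babichenko and Garber (2021). Our results differ in three ways: **1)** the dependence on $1/\varepsilon$ is linear, without conditions on how informative the experts are; **2)** no outcomes are used; **3)** we determine the joint dependence on $k$ and $n$ at high accuracy. We know of no earlier outcome-free guarantee for $k\ge3$ that is uniform over $n$ and the signal distributions.

Robust aggregation uses no samples and minimizes the worst-case excess loss (Arieli et al., 2018; Chen et al., 2026). That loss is bounded away from zero even with two experts. One can also view the profiles as draws from a mixture of product distributions, as in crowdsourcing (Dawid and Skene, 1979; Zhang et al., 2016). This approach estimates a model for each expert under nondegeneracy conditions, which we do not assume.

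Several of our tools have precedents. Our pairwise statistic is the one behind the acceptance-ratio estimator of Bennett (1976), which requires labeled samples. Acyclic exchanges of mass were used by Bansil and Kitagawa (2022) to prove stability in semi-discrete optimal transport. Lemma 3 has the form of the pointwise Sobolev inequality of Hajłasz (1996), and we sum it over scales by standard dyadic chaining.

## 4 GENERAL PRIORS

### 4.1 The Oracle Aggregator

For a positive probability vector $q$, define the multiplicative pool (Bordley, 1982)
$$f^q_y(r)\ \propto\ q_y^{\,1-n}\prod_{i=1}^n r_{i,y}.$$
For $y\ne z$, define a bounded vote of each expert for $y$ against $z$, and the total vote:
$$\xi^q_{i,yz}=\frac{r_{i,y}/q_y-r_{i,z}/q_z}{r_{i,y}/q_y+r_{i,z}/q_z},\qquad \Xi^q_{yz}=\sum_{i=1}^n\xi^q_{i,yz},$$
with $0/0=0$. Let $P_{i,y}$ be the law of $r_i$ given $\omega=y$, and put
$$M_{yz}=\frac12\sum_i\int\frac{(dP_{i,y}-dP_{i,z})^2}{dP_{i,y}+dP_{i,z}},\qquad d(y,z)^2=\frac12\sum_i\int\Big(\sqrt{dP_{i,y}}-\sqrt{dP_{i,z}}\Big)^2 .$$

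**Lemma 1.** *Under Asm. 1 and 2, for all $y\neq z$:*

1. *$f^\star=f^p$ and $\mathbb E\,r_i=\mathbb E f^\star=p$.*
2. *$\mathbb E_y\Xi^p_{yz}=M_{yz}=M_{zy}$ and $\sum_i\mathbb E_y(\xi^p_{i,yz})^2\le2M_{yz}$.*
3. *$d$ is a pseudometric, $d(y,z)^2\le M_{yz}\le2d(y,z)^2$, and $\mathbb E\sqrt{f^\star_yf^\star_z}\le e^{-d(y,z)^2}$.*

The first item says that the oracle and the experts agree on average. The second says that $y$ wins its vote against $z$ by the same expected margin as $z$ wins against $y$, each when it is the true outcome. Both identities can be written without outcomes, because $p_y\mathbb E_y\phi=\mathbb E[f^\star_y\phi]$ for any function $\phi$ of the profile.

### 4.2 The MATCH Algorithm

The direct analogue of ESAG returns $f^{\widehat p}$, where
$$\widehat p=\widehat{\mathbb E}\Big[\frac1n\sum_i r_i\Big].$$
App. B gives an example with three outcomes in which its log-odds have error of order at least $\sqrt{n/T}$. MATCH instead searches for an aggregator that satisfies both identities when it supplies its own soft labels. Let $\psi(x)=\max\{-1,\min\{x,1\}\}$ and $w(m)=\sqrt{L(m+L)}$.

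> **Algorithm 1: MATCH**
>
> **Input:** $T$ profiles, and a family $\mathcal B$ of at most $2k$ subsets of $[k]$ containing all singletons (by default, just the singletons).
>
> Find a positive probability vector $q$ and numbers $m_{yz}=m_{zy}\ge0$ such that
> $$\Big|\sqrt{q(B)}-\sqrt{\widehat p(B)}\Big|\le\tau,\quad \Big|\sqrt{\widehat{\mathbb E}f^q(B)}-\sqrt{\widehat p(B)}\Big|\le\tau\qquad\text{for all }B\in\mathcal B,\tag{F}$$
> $$\Big|\widehat{\mathbb E}\Big[f^q_y\,\psi\Big(\frac{\Xi^q_{yz}-m_{yz}}{w(m_{yz})}\Big)\Big]\Big|\le\tau\big(\sqrt{\widehat p_y}+\tau\big)\qquad\text{for all }y\ne z.\tag{P}$$
> **Return** $\widehat f=f^q$ and $m$. If there is no solution, return arbitrary values.

**Theorem 1.** *Under Asm. 1 and 2, for any fixed $\mathcal B$, with probability at least $1-\delta/2$ the constraints have a solution and every solution satisfies*
$$\mathcal R(\widehat f)\lesssim \frac{k^3L^3}{T}.$$

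For each fixed $k$, the sample complexity is thus $\widetilde O(1/\varepsilon)$, whatever the number of experts.

The proof views the difference between $\widehat f$ and $f^\star$ as a flow of probability between outcomes. Constraint (F) limits how much flow can start or end at an outcome. Constraint (P) limits how much error can accumulate between the two ends of a flow path. One factor of $k$ arises because we add the imbalances of all outcomes in absolute value. We next recover this factor by making them cancel.

## 5 PRIORS WITHOUT VERY RARE OUTCOMES

### 5.1 The CHAINED-MATCH Algorithm

Imposing (F) on all $2^k$ sets would require a larger tolerance. We therefore use a first batch to choose $O(k)$ sets of outcomes that are hard to tell apart.

> **Algorithm 2: CHAINED-MATCH**
>
> **Input:** two independent batches of $T$ profiles.
>
> 1. Run MATCH on the first batch. Join $y$ and $z$ by an edge if $m_{yz}\le12L$.
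> 2. In each connected component $C$, walk around a spanning tree, traversing each edge twice. Let $\mathrm{pos}(y)\in\{0,\dots,2|C|-2\}$ be the time of the first visit to $y$.
> 3. For $j\ge0$, partition each component into *level-$j$ cells* according to $\lfloor\mathrm{pos}(y)/2^j\rfloor$.
> 4. Run MATCH on the second batch, with $\mathcal B$ the family of all cells, and return its aggregator.

Any two cells are nested or disjoint, so there are fewer than $2k$ distinct cells. In particular, Thm. 1 still applies to the output.

**Theorem 2.** *There is an absolute constant $C_1$ such that, under Asm. 1 and 2, if $T\ge C_1k^3L^3/p_{\min}$, then with probability at least $1-\delta$ CHAINED-MATCH satisfies*
$$\mathcal R(\widehat f)\lesssim\frac{k\min\{k,\sqrt n\}\,L^3}{T}.$$

The algorithm does not need to know $p_{\min}$.

### 5.2 The Cost of Missing Outcomes

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $k,n\ge2$ and $\varepsilon\le c/\sqrt{\ln k}$. Suppose that a learner, given $T$ profiles, achieves $\mathcal R\le\varepsilon$ with probability at least $7/8$ on every model satisfying Asm. 1 and 2 with $p_{\min}\ge c/k^3$. Then*
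$$T\ge\frac{c\,k\min\{k,\sqrt n\}}{\varepsilon\,(\ln k)^{3/2}}.$$

Fix any floor $\pi\le c/k^3$. On the models with $p_{\min}\ge\pi$, Thms. 2 and 3 show that the sample complexity is $\widetilde\Theta(\kappa/\varepsilon)$ whenever $\varepsilon\le\kappa\pi/k^3$. The same arguments give the labeled benchmark.

**Proposition 1.** *If outcomes are observed, excess loss $O(kL^3/T)$ is achievable with probability $1-\delta$ on every model. For $\varepsilon\le c$, success with probability $7/8$ requires $\Omega(k/\varepsilon)$ labeled rounds, even when $p_{\min}\ge c/k^3$.*

The extra factor in Thm. 3 comes from long chains of similar outcomes. A small change of the prior can shift the oracle along an entire chain while barely changing the distribution of the forecasts. Labels reveal such a shift at every point of the chain.

## 6 DISCUSSION

The Bayesian aggregator of conditionally independent experts can be learned at rate $\widetilde O(1/T)$ from forecasts alone, for any number of outcomes and uniformly in the number of experts. At high accuracy, missing outcomes cost a factor $\widetilde\Theta(\min\{k,\sqrt n\})$.

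**Extensions.** Two questions remain unresolved.

- *Very rare outcomes.* In the worst case over all priors and all $n$, our bounds leave the complexity between $\widetilde\Omega(k^2/\varepsilon)$ and $\widetilde O(k^3/\varepsilon)$. We do not know whether the condition on $T$ in Thm. 2 can be removed.
- *Computation.* The constraints (F) and (P) are not convex. Our results concern sample complexity, and we do not claim a polynomial running time.

# Appendix

## A LOWER BOUND (Proof of Thm. 3)

Let $b=\min\{k,\lceil\sqrt n\rceil\}\ge2$ and $N=\max\{1,\lfloor\sqrt{\ln b}\rfloor\}$. For $j\in[b]$, let $a_j\propto\min\{j,b+1-j\}$ with $\sum_j a_j^2=1$. Set $a_j=0$ for all other integers. Then
$$b^{-3}\lesssim a_j^2\lesssim b^{-1}\quad(j\in[b]),\qquad \sum_{j\in\mathbb Z}(a_{j+h}-a_j)^2\lesssim h^2/b^2\quad(h\in\mathbb Z).\tag{1}$$
The last bound is immediate for $h=1$ and follows for general $h$ by the triangle inequality.

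**One chain.** For $v\in[0,1]$, give outcome $j\in[b]$ the prior $p^v_j\propto a_j^2e^{jv/(Nn)}$. Given $j$, expert $i$ independently observes $x_i\sim\mathcal N((j/N+v)/\sqrt n,\,1)$. Its report is
$$r_{i,j}\propto a_j^2\exp\Big(\frac{jx_i}{N\sqrt n}-\frac{j^2}{2N^2n}\Big).$$
This function of $x_i$ does not depend on $v$, so we may give the learner the signals themselves.

The signals decompose into $X=n^{-1/2}\sum_i x_i$ and an independent residual whose law depends on neither $j$ nor $v$. Let $\varphi$ be the standard normal density and $\varphi_j(x)=\varphi(x-j/N)$. The density of $X$ and the oracle $F^v$ are
$$\rho_v(x)=\sum_jp_j^v\varphi_j(x-v),\qquad F^v_j(x)\propto F^0_j(x)\,e^{-(1-1/n)vj/N},\qquad F^0_j=a_j^2\varphi_j/\rho_0.\tag{2}$$

**The densities are close.** Put $\Theta=\sum_{j\in\mathbb Z}\varphi_j$. Poisson summation gives $\Theta(x)=N\sum_{l\in\mathbb Z}e^{-2\pi^2l^2N^2}\cos(2\pi lNx)$. Since $N\ge\frac12\sqrt{\ln b}$, we have $\Theta\asymp N$ and $|\Theta'|/\Theta\lesssim N/b$. With $A=\sqrt{\rho_0/\Theta}$,
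$$\rho_0'=\sum_{j\in\mathbb Z}(a_j-A)(a_j+A)\varphi_j'+\rho_0\,\Theta'/\Theta .$$
Here $\sum_j(a_j+A)^2\varphi_j\le4\rho_0$. The reverse triangle inequality gives $(a_j-A)^2\le\sum_l(a_j-a_l)^2\varphi_l/\Theta$. By Cauchy–Schwarz and (1),
$$\int\frac{(\rho_0')^2}{\rho_0}\lesssim\frac1N\sum_{j,l}(a_j-a_l)^2\int(x-j/N)^2\varphi_j\varphi_l\,dx+\frac{N^2}{b^2}\lesssim\frac1{Nb^2}\sum_{h\in\mathbb Z}h^2e^{-h^2/(8N^2)}+\frac{N^2}{b^2}\lesssim\frac{N^2}{b^2}.$$
Translating $\rho_0$ by $v$ thus moves $\sqrt{\rho_0}$ by $O(vN/b)$ in $L^2$. Also $|\ln(p_j^v/a_j^2)|\le bv/n\le4v/b$, so the change of weights moves it by $O(v/b)$. Hence
$$\int(\sqrt{\rho_v}-\sqrt{\rho_0})^2\lesssim v^2N^2/b^2.\tag{3}$$

**The oracles are far apart.** Let $I=\{j\in[b]:\min\{j,b+1-j\}\ge b/4\}$, on which $a_j^2\asymp1/b$. There are $\Omega(b)$ integers $j_0$ with $\{j_0,\dots,j_0+2N-1\}\subseteq I$. Fix one, and let $x\in[j_0/N,(j_0+1)/N]$. Then $\rho_0(x)\asymp N/b$ and $\rho_v(x)\gtrsim N/b$, and $F^0_j(x)\gtrsim1/N$ on these $2N$ indices.

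Pair each of the first $N$ indices $j$ with $j+N$. By (2), the two values of $F^v/F^0$ in a pair differ by the factor $e^{(1-1/n)v}$, so one of them is at distance $\Omega(v)$ from $1$. Thus $\|F^v(x)-F^0(x)\|_2^2\gtrsim v^2/N$. These points $x$ have total length $\Omega(b/N)$, and so
$$\int\min\{\rho_0,\rho_v\}\,\|F^v-F^0\|_2^2\gtrsim v^2/N.\tag{4}$$

**Many chains.** Form $S=\lfloor k/b\rfloor$ chains, each of prior mass $b/k$, with parameters $\theta\in\{0,v\}^S$. Give each remaining outcome mass $1/k$. Every expert also observes which chain, or which remaining outcome, has occurred. Both assumptions hold, and $p_{\min}\gtrsim k^{-3}$.

Given the learner's aggregator, estimate each coordinate of $\theta$ by choosing the closer of $F^0$ and $F^v$ on that chain. Distance is measured in $L^2$ of the product of $\min\{\rho_0,\rho_v\}$ and the law of the residual. By (4) and the triangle inequality, each wrong coordinate contributes $\Omega(v^2/(NS))$ to the excess loss.

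If $T\le c'Sb^2/(v^2N^2)$ for a small constant $c'$, then (3) shows that changing one coordinate of $\theta$ changes the law of the sample by at most $1/2$ in total variation. For uniform $\theta$, each coordinate is then wrong with probability at least $1/4$. Consequently, at least $S/8$ coordinates are wrong with probability at least $1/7$, in which case $\mathcal R\gtrsim v^2/N$.

Choose $v^2=C'N\varepsilon$ with $C'$ large. The condition on $\varepsilon$ ensures $v\le1$. A successful learner therefore needs $T\gtrsim Sb^2/(N^3\varepsilon)\gtrsim\kappa/(\varepsilon(\ln k)^{3/2})$. ∎

## B FAILURE OF THE PLUG-IN AVERAGE

This example is not used in the proofs. Take three equally likely outcomes and binary signals. With $a=n^{-1/2}$, let a signal be positive with probability $(1+a)/2$, $(1-a)/2$ and $1$ under outcomes $1$, $2$ and $3$. Then $d(1,2)\asymp1$, so outcomes $1$ and $2$ remain hard to distinguish for every $n$.

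If $\phi$ is the fraction of positive signals in the batch, Bayes' rule gives $\widehat p_1-\widehat p_2=\frac{3a}2(\phi-\frac23)$. Fluctuations in the frequency of outcome $3$ force $\mathrm{Var}(\phi)\ge1/(18T)$. The log-odds error $(n-1)\ln(\widehat p_1/\widehat p_2)$ therefore has root mean square $\Omega(\sqrt{n/T})$.

## C GENERAL PRIORS

From now on we write $f=f^\star$. We assume $L\le T$, since otherwise the upper bounds are trivial.

### C.1 The Oracle (Proof of Lemma 1)

Let $\mu_i$ be the law of $r_i$. Asm. 1 gives $\mathbb P(\omega=y\mid r_i)=r_{i,y}$, so $dP_{i,y}=(r_{i,y}/p_y)\,d\mu_i$. Bayes' rule and the tower property prove item 1.

It also follows that $\xi:=\xi^p_{i,yz}=(dP_{i,y}-dP_{i,z})/(dP_{i,y}+dP_{i,z})$. Hence $\mathbb E_y\xi+\mathbb E_z\xi=0$, while $\mathbb E_y\xi-\mathbb E_z\xi$ and $\mathbb E_y\xi^2+\mathbb E_z\xi^2$ both equal twice the contribution of expert $i$ to $M_{yz}$. This proves item 2.

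For item 3, $d$ is a distance between points of a Hilbert space. The comparison with $M$ follows from $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$. Finally,
$$\mathbb E\sqrt{f_yf_z}=\sqrt{p_yp_z}\prod_i\int\sqrt{dP_{i,y}\,dP_{i,z}}\le e^{-d(y,z)^2}.\qquad∎$$

### C.2 Concentration

Let $U_{yz}=\Xi^p_{yz}-M_{yz}$, and define the set of typical profiles
$$A_{yz}=\Big\{|U_{yz}|\le w(M_{yz})/8,\quad\sum_i(\xi^p_{i,yz})^2\le4(M_{yz}+L)\Big\}.$$

**Lemma 2.** *With probability at least $1-\delta/2$, the following hold for all $B\in\mathcal B$, all $y\ne z$ and all $q$:*

- *(a) $\sqrt{\widehat p(B)}$ and $\sqrt{\widehat{\mathbb E}f(B)}$ are within $\tau/2$ of $\sqrt{p(B)}$.*
- *(b) $\widehat{\mathbb E}[f_y\mathbf 1_{A_{yz}^c}]\le1/T$.*
- *(c) $|\widehat{\mathbb E}[f_y\psi(U_{yz}/w(M_{yz}))]|\le\frac\tau2(\sqrt{p_y}+\tau)$.*
- *(d) $\widehat{\mathbb E}\sqrt{f_yf_z}\le e^{L-d(y,z)^2}$.*
- *(e) $\mathcal R(f^q)\lesssim\widehat{\mathbb E}\|f^q-f\|_2^2+k\tau^2$.*

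*Proof.* In this proof, $c>0$ is a constant independent of $C_0$. Part (a) is Bernstein's inequality for $[0,1]$-valued variables of mean $p(B)$.

Given $\omega=y$, the variable $U_{yz}$ is a sum of independent centered terms bounded by $2$, with total variance at most $2M_{yz}$. Since $w(M_{yz})\le M_{yz}+L$, Bernstein's inequality shows that the first condition of $A_{yz}$ fails with probability at most $2e^{-cL}$. By Chernoff's bound, the second fails with probability at most $e^{-4L}$. Markov's inequality now gives (b).

For (c), abbreviate $V=U_{yz}/w(M_{yz})$. Since $\mathbb E_yV=0$,
$$|\mathbb E_y\psi(V)|\le\big(\mathbb E_yV^2\cdot\mathbb P_y(|V|>1)\big)^{1/2}\le2e^{-cL/2}\le\tau^2/4 .$$
The variable $f_y\psi(V)$ is bounded by $1$ and has second moment at most $p_y$, so Bernstein's inequality gives (c). Part (d) follows from Lemma 1 and Markov's inequality. These are $O(k^2)$ events, each failing with probability $O(Te^{-cL})$. For large $C_0$, their total failure probability is at most $\delta/4$.

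For (e), we use two published facts.

- Sets defined by one quadratic inequality in $k$ real parameters have VC dimension $O(k)$ (Goldberg and Jerrum, 1995).
- For a class of $[0,1]$-valued functions of pseudo-dimension $D$, with probability $1-\delta/4$ every member $\phi$ satisfies $\mathbb E\phi\le2\widehat{\mathbb E}\phi+O((D\ln T+\ln(4/\delta))/T)$ (Li et al., 2001).

After clearing the denominator, $\|f^q(r)-f(r)\|_2^2>t$ is a quadratic inequality in the parameters $q_y^{1-n}$. The two facts, applied to $\frac12\|f^q-f\|_2^2$, give (e). ∎

By (a) and (c), the pair $(q,m)=(p,M)$ satisfies (F) and (P). The rest of the argument is deterministic on the event of Lemma 2.

### C.3 Pairwise Errors

Fix any solution $(q,m)$ and write $\widehat f=f^q$. Then $\widehat f_y\propto f_ye^{\Delta_y}$, where $\Delta_y=(n-1)\ln(p_y/q_y)$. Define
$$\Lambda_y=\widehat{\mathbb E}\Big(\sqrt{\widehat f_y}-\sqrt{f_y}\Big)^2,\qquad\Lambda=\sum_y\Lambda_y,\qquad\nu_y=\widehat{\mathbb E}[\widehat f_y-f_y],$$
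$$\bar p_y=p_y+\tau^2,\qquad s_y=\frac{\tau}{\sqrt{\bar p_y}},\qquad g_y=\sqrt{\frac{\Lambda_y+\tau^2}{\bar p_y}}\ \ge s_y .$$
Lemma 2(e) gives
$$\mathcal R(\widehat f)\lesssim\Lambda+k\tau^2=\sum_y\bar p_yg_y^2.\tag{5}$$
Constraint (F), Lemma 2(a) and Cauchy–Schwarz give
$$|\nu(B)|\lesssim\tau\sqrt{p(B)+\tau^2}\quad(B\in\mathcal B),\qquad\widehat{\mathbb E}[f_y+\widehat f_y]\lesssim\bar p_y,\qquad\widehat{\mathbb E}|\widehat f_y-f_y|\lesssim\bar p_yg_y.\tag{6}$$

**Lemma 3.** *There is an absolute constant $c_0>0$ such that, if $g_y+g_z\le c_0$ and $M=M_{yz}$, then:*

1. *$|m_{yz}-M|\le(M+L)/4$.*
2. *If $n\ge32(M+L)$, then $|\Delta_y-\Delta_z|\lesssim w(M)(g_y+g_z)$.*
3. *For every $n$, $\ |\Delta_y-\Delta_z|\lesssim w(M)(g_y+g_z)+(M+L)(s_y+s_z)$.*

*Proof.* Write $m=m_{yz}$ and $\eta=(\Delta_y-\Delta_z)/(n-1)$. By symmetry, assume $\eta\ge0$. For small $c_0$, (F) and Lemma 2(a) give $|\ln(q_u/p_u)|\lesssim s_u$ for $u\in\{y,z\}$. Hence $\eta\lesssim s_y+s_z$ and $\eta\le1$. This proves item 3 when $n<32(M+L)$. Otherwise item 3 follows from item 2.

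*An error in $q$ shifts all votes in one direction.* On a profile where $f_y>0$ or $f_z>0$,
$$\xi^q_{i,yz}=\tanh\big(\operatorname{artanh}\xi^p_{i,yz}+\eta/2\big).$$
No vote decreases, and a vote with $|\xi^p_{i,yz}|\le1/2$ increases by at least $\eta/6$. On $A_{yz}\cup A_{zy}$, at most $16(M+L)$ votes exceed $1/2$ in absolute value. On this set we therefore have $\Xi^q_{yz}-\Xi^p_{yz}\ge a$, where $a=n\eta/12$ if $n\ge32(M+L)$ and $a=0$ otherwise.

*No choice of $m$ hides this shift from both outcomes.* Put $\beta=a+|m-M|$.

- If $m\le M$, let $(u,A,U)=(y,A_{yz},U_{yz})$. Then $\Xi^q_{yz}-m\ge U+\beta$ on $A\cap\{f_u>0\}$.
- If $m>M$, let $(u,A,U)=(z,A_{zy},-U_{zy})$. Then $-(\Xi^q_{zy}-m)\ge U+\beta$ on $A\cap\{f_u>0\}$.

In the corresponding constraint (P), replace $\widehat f_u$ by $f_u\mathbf 1_A$. By (6) and Lemma 2(b), this costs $O(\bar p_ug_u)$. Since $\psi$ is odd and nondecreasing,
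$$\widehat{\mathbb E}\Big[f_u\mathbf 1_A\,\psi\Big(\frac{U+\beta}{w(m)}\Big)\Big]\lesssim\bar p_ug_u.\tag{7}$$
For small $c_0$, Lemma 2(a)–(c) also give
$$\widehat{\mathbb E}[f_u\mathbf 1_A]\ge\bar p_u/4,\qquad\big|\widehat{\mathbb E}[f_u\mathbf 1_AU]\big|\lesssim w(M)\,\bar p_ug_u.\tag{8}$$

Suppose that $\beta\ge w(M)/4$, so also $\beta\ge L/4$. Then $U+\beta\ge\beta/2$ on $A$, and $w(m)^2\le w(M)^2+L\beta\le20\beta^2$. The left side of (7) is thus at least $\bar p_u/40$, which is impossible for small $c_0$.

Hence $\beta<w(M)/4\le(M+L)/4$, which proves item 1. It follows that $w(m)\asymp w(M)$ and that $|U+\beta|\le\frac38w(M)\le w(m)$ on $A$. The clipping in (7) is therefore inactive, and (7)–(8) give $\beta\lesssim w(M)g_u$. Since $a\le\beta$, item 2 follows. ∎

### C.4 The Error as a Flow

For each pair with $x_{yz}:=\Delta_z-\Delta_y>0$, draw an arc $y\to z$ carrying the flow
$$\Phi_{yz}=\widehat{\mathbb E}\big[f_y\widehat f_z-f_z\widehat f_y\big]=(1-e^{-x_{yz}})\,\widehat{\mathbb E}\big[f_y\widehat f_z\big]\ge0 .$$
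The graph is acyclic, since $\Delta$ increases along arcs. The net inflow at $z$ is $\nu_z$, since $\sum_y(f_y\widehat f_z-f_z\widehat f_y)=\widehat f_z-f_z$. Call an arc *faint* if $d(y,z)^2>x_{yz}/2+2L$.

**Lemma 4.** *The faint arcs carry total flow at most $1/(kT)$, and*
$$\Lambda\le2\sum_{y\to z}\Phi_{yz}\min\{x_{yz},1\}.\tag{9}$$

*Proof.* We have $(f_y\widehat f_z)^2=e^{x_{yz}}f_y\widehat f_zf_z\widehat f_y\le e^{x_{yz}}f_yf_z$. By Lemma 2(d), a faint arc carries at most $e^{-L}\le1/(k^3T)$.

On a fixed profile, let $\gamma=\sum_y\sqrt{f_y\widehat f_y}\in[0,1]$. Lagrange's identity gives
$$\sum_y\Big(\sqrt{\widehat f_y}-\sqrt{f_y}\Big)^2=2(1-\gamma)\le2(1-\gamma^2)=2\sum_{y\to z}f_y\widehat f_z\,(1-e^{-x_{yz}/2})^2 .$$
Use $(1-e^{-x/2})^2\le(1-e^{-x})\min\{x,1\}$ and average over the batch. ∎

### C.5 Excess Loss of MATCH (Proof of Thm. 1)

Decompose the acyclic flow into weighted paths from vertices with $\nu<0$ to vertices with $\nu>0$. The paths with an endpoint at $y$ have total weight $|\nu_y|$. A path from $y$ to $z$ has fewer than $k$ arcs. Per unit of weight, it contributes at most $\min\{X,k\}$ to the sum in (9), where $X=\Delta_z-\Delta_y$. Paths containing a faint arc thus contribute at most $1/T$ in total.

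On any other path, the triangle inequality and Cauchy–Schwarz give $d(y,z)^2\le kX/2+2k^2L$. Hence $M_{yz}+L\lesssim kX+k^2L$. With $g=g_y+g_z$ and $s=s_y+s_z$, we claim that
$$\min\{X,k\}\lesssim kLg+k^2Ls.\tag{10}$$
Let $c_1$ be a small absolute constant. If $g>c_0$ or $s>c_1/k$, the right side is $\Omega(k)$ and the claim holds. Otherwise Lemma 3(3) gives
$$X\lesssim g\sqrt{kLX}+kLg+ksX+k^2Ls .$$
Absorbing the first and third terms into the left side, and using $g\le1$, proves (10).

We now sum over paths. By (6), Cauchy–Schwarz and the identity in (5),
$$\Lambda\lesssim\frac1T+\sum_y\tau\sqrt{\bar p_y}\,\big(kLg_y+k^2Ls_y\big)\lesssim k^{3/2}L\tau\sqrt{\Lambda+k\tau^2}+k^3L\tau^2 .$$
Solving this inequality gives
$$\Lambda+k\tau^2\lesssim k^3L^2\tau^2=k^3L^3/T.\tag{11}$$
The theorem follows from (5). ∎

## D PRIORS WITHOUT VERY RARE OUTCOMES (Proof of Thm. 2)

The cells are independent of the second batch, so Lemma 2 holds for both batches with probability at least $1-\delta$. By (11), both runs have $g_y^2\lesssim1/C_1$ for every $y$. For large $C_1$, Lemma 3 then applies to all pairs and gives $|\Delta_y-\Delta_z|\le(M_{yz}+L)/2$. Below, $m$ refers to the first run and all other quantities refer to the second.

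**Geometry of the cells.** An arc that is not faint satisfies $M_{yz}/2\le d(y,z)^2\le(M_{yz}+L)/4+2L$, so $M_{yz}\le9L$. Lemma 3(1) then gives $m_{yz}\le12L$. Every such arc therefore stays within a component.

Conversely, $m_{yz}\le12L$ implies $d(y,z)^2\le M_{yz}\le17L$. Following the walk gives $d(y,z)\le\sqrt{17L}\,|\mathrm{pos}(y)-\mathrm{pos}(z)|$ within a component. Thus
$$M_{yz}+L\le35\cdot4^jL\quad\text{whenever $y$ and $z$ share a level-$j$ cell.}\tag{12}$$

Call a cell *proper* if it is not a whole component. A component $C$ containing a proper level-$j$ cell has $2|C|>2^j$, so it has at most $4|C|/2^j$ cells at that level. In total there are at most $4k/2^j$ proper level-$j$ cells.

**Decomposition over levels.** Let $\nu'$ be the net inflow after deleting the faint arcs. It sums to zero over each component. By (6), Lemma 4 and $p_{\min}\ge\tau^2$, every cell satisfies $|\nu'(B)|\lesssim\tau\sqrt{p(B)}$. Moreover, (9) gives
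$$\Lambda\le\frac2T+2\sum_{\text{non-faint }y\to z}\Phi_{yz}x_{yz}=\frac2T+2\sum_y\nu'_y\Delta_y.\tag{13}$$

Let $J$ be the largest $j\ge1$ with $2^j\le4k$ and $1120\cdot4^jL\le n$, or $J=0$ if there is none. Then $k2^J\lesssim\kappa$. Let $\Delta_B$ be the $p$-weighted mean of $\Delta$ on $B$, and let $B^+$ be the cell one level above that contains $B$. Telescoping gives
$$\sum_y\nu_y'\Delta_y=\sum_{j=0}^{J-1}\ \sum_{B\text{ at level }j}\nu'(B)(\Delta_B-\Delta_{B^+})+\sum_{B\text{ at level }J}\nu'(B)\Delta_B.\tag{14}$$
Only proper cells contribute to these sums.

**Levels below $J$.** Let $D$ be a cell at level $j+1\le J$. By (12), Lemma 3(2) applies to every pair in $D$, so
$$\sum_{y\in D}p_y(\Delta_y-\Delta_D)^2=\frac1{2p(D)}\sum_{y,z\in D}p_yp_z(\Delta_y-\Delta_z)^2\lesssim4^jL^2\sum_{y\in D}p_yg_y^2 .$$
By Jensen's inequality, the sum of $p(B)(\Delta_B-\Delta_{B^+})^2$ over level $j$ is $O(4^jL^2(\Lambda+k\tau^2))$. Cauchy–Schwarz over the at most $4k/2^j$ proper cells bounds the level-$j$ term of (14) by $O\big(L\tau\sqrt{k2^j(\Lambda+k\tau^2)}\big)$. These terms sum to $O\big(L\tau\sqrt{\kappa(\Lambda+k\tau^2)}\big)$.

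**Level $J$.** If $2^J\ge2k$, there are no proper cells at this level. Otherwise, maximality of $J$ gives $n\lesssim4^JL$. By (F) and Lemma 2(a), we have $|q(B)-p(B)|\lesssim\tau\sqrt{p(B)}$. In particular, $|q_y/p_y-1|\lesssim\tau/\sqrt{p_y}$, which is small. Expanding the logarithm to second order gives
$$|\Delta_B|\lesssim n\Big(\frac{\tau}{\sqrt{p(B)}}+\frac{|B|\tau^2}{p(B)}\Big)\lesssim\frac{n\tau}{\sqrt{p(B)}},$$
where we used $|B|\tau/\sqrt{p(B)}\le\tau\sqrt{k/p_{\min}}\le1$. The last sum in (14) is therefore $O(k2^{-J}n\tau^2)=O(\kappa L\tau^2)$.

Substituting both bounds into (13) yields
$$\Lambda\lesssim L\tau\sqrt{\kappa(\Lambda+k\tau^2)}+\kappa L\tau^2 .$$
Since $\kappa\ge k$, we obtain $\Lambda+k\tau^2\lesssim\kappa L^2\tau^2=\kappa L^3/T$. The theorem follows from (5). ∎

## E OBSERVED OUTCOMES (Proof of Prop. 1)

Run MATCH with the weight $f^q_y$ in (P) replaced by $\mathbf 1\{\omega=y\}$. The proofs of Lemma 2(a)–(c) also apply with this indicator in place of $f_y$, so $(p,M)$ remains feasible. The proof of Lemma 3 no longer needs to compare $\widehat f$ with $f$. Its hypothesis and conclusions therefore hold with $s$ in place of $g$.

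Consider an arc that is not faint. If $s_y+s_z$ is below a small constant, then $M_{yz}\le9L$ as in App. D, and Lemma 3(3) gives $x_{yz}\lesssim L(s_y+s_z)$. Hence $\min\{x_{yz},1\}\lesssim L(s_y+s_z)$ on every such arc. Since $\Phi_{yz}\le\widehat{\mathbb E}[f_y\widehat f_z]\min\{x_{yz},1\}$, Lemma 4 and (6) give
$$\Lambda\lesssim\frac1T+L^2\sum_{y,z}\widehat{\mathbb E}[f_y\widehat f_z]\,(s_y^2+s_z^2)\lesssim L^2\sum_y\bar p_ys_y^2=\frac{kL^3}{T}.$$
The upper bound follows from (5).

For the lower bound, use the construction of App. A with $b=2$ and $N=1$. On one chain, the joint laws of the outcome and the signals under $0$ and $v$ have squared Hellinger distance $O(v^2)$. This replaces (3), and the rest of the proof gives $T\gtrsim k/\varepsilon$. ∎
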